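\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\STAT}{\mathrm{STAT}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\iprod}[1]{\langle #1\rangle}

\title{Learning Quadratic Generative Models Is Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quadratic transformation of a Gaussian is the law of $(g^\top A_1g,\ldots,g^\top A_dg)$, where the seed $g\sim\calN(0,\Id_r)$ is hidden. Such distributions can be learned in polynomial time if the matrices $A_j$ are randomly perturbed and $d$ is at least about $r^2$ \cite{CLLZ22}. It has remained open whether density estimation is also tractable in the worst case, for quadratics or for polynomials of any fixed degree.

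We show that every statistical query algorithm needs $d^{\Omega(\log d/\log\log d)}$ queries or inverse tolerance to output any distribution within total variation distance $0.99$. This holds for isotropic transformations with $r\le2\sqrt d$, and it persists when independent Gaussian noise makes up any fixed fraction, say $99\%$, of the variance. If sparse parities with noise are hard, the same bound holds for the running time of all algorithms that output a quadratic network or a density.

The proof rests on an explicit moment-preserving deformation of quadratic networks. It hides a small quadratic network inside a larger one whose output is exponentially close to spherically symmetric.
\end{abstract}

\section{Introduction}

Many generative models produce their samples by applying a neural network to a Gaussian seed. If the network is linear, then its output is Gaussian, and learning amounts to estimating a covariance matrix. The next case is a network with one hidden layer and activation $z\mapsto z^2$. This paper is about the complexity of that case.

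To be precise, call $F:\R^r\to\R^d$ a \emph{quadratic network} if each of its coordinates is a quadratic form. The learner sees independent copies of $F(g)$, where $g\sim\calN(0,\Id_r)$, and never sees $g$. It has to describe a distribution close to the law of $F(g)$.

Chen, Li, Li and Zhang \cite{CLLZ22} solved this problem in polynomial time for \emph{smoothed} networks with $r=\widetilde O(\sqrt d)$. They gave two reasons to expect that some assumption like smoothing is needed. The first is that recovering the \emph{parameters} of a worst-case quadratic network takes exponentially many samples. That bound comes from distinct networks with nearly equal output laws, so it places no limit on density estimation. The second is that density estimation is hard for \emph{ReLU} networks \cite{CLLM22}. Chen, Li and Li \cite{CLL22} later proved a statistical query (SQ) lower bound for ReLU networks with just one small hidden layer.

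The ReLU lower bounds use steep, nearly discontinuous functions to make the seed almost discrete. Polynomials of bounded degree cannot do this, because they are anticoncentrated \cite{CW01}. Quadratics face a further barrier. Every nonzero quadratic form in a Gaussian has a positive fourth cumulant, so it cannot match even four Gaussian moments. For mixtures of centered Gaussians, a barrier of just this kind leads to an efficient clustering algorithm \cite{ABBKS24}. So it is unclear what answer to expect to the following question:
\begin{center}
\emph{Can every quadratic transformation of a Gaussian be learned in polynomial time?}
\end{center}

\subsection{Our Results}

We give a negative answer, and the hard instances are very well conditioned. Call $F$ \emph{isotropic} if $F(g)$ has mean zero and covariance $\Id_d$. Each of its quadratic forms then has Frobenius norm $1/\sqrt2$. Throughout, fix an arbitrary noise level $\sigma\in[0,1)$, and let $P_F$ be the law of
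\[
\sqrt{1-\sigma^2}\,F(g)+\sigma z,\qquad z\sim\calN(0,\Id_d)\text{ independent of }g.
\]
The model of \cite{CLLZ22} is the case $\sigma=0$.

\begin{theorem}[informal, see Theorem~\ref{thm:main}]
For all large $d$ there is a family of isotropic quadratic networks $F:\R^r\to\R^d$ with $r\le2\sqrt d$ on which each of the following tasks has SQ complexity $d^{\Omega(\log d/\log\log d)}$:
\begin{itemize}
\item output any distribution within total variation distance $0.99$ of $P_F$;
\item output any distribution within Wasserstein distance $1/\log d$ of $P_F$.
\end{itemize}
\end{theorem}

So hardness begins at the lowest possible degree, and smoothing cannot be dropped from the density estimation guarantee of \cite{CLLZ22}. Perturbing the samples is also no substitute for perturbing the network. Under a standard assumption, the lower bound extends beyond the SQ model.

\begin{theorem}[informal, see Theorem~\ref{thm:lpn}]
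Assume that $k$-sparse parity with noise on $n$ bits takes time $n^{\Omega(k)}$ for $k\le\log n/\log\log n$. Then any algorithm that learns $P_F$ from samples, and outputs a quadratic network or an efficiently computable density, takes time $d^{\Omega(\log d/\log\log d)}$.
\end{theorem}

The first theorem restricts the algorithm and allows every hypothesis. The second allows every algorithm and covers two kinds of hypothesis; it does not cover arbitrary samplers. We do not claim that the exponent is optimal.

\subsection{Our Techniques}

The idea we take from \cite{CLL22} is to \emph{build a network so that the low-degree moments of its output match those of a simple background}. There, one parameter (the width of some ramps) grows at unit speed, and the other parameters follow an ODE that cancels its effect on the moments. The flow runs for a short time, and the resulting distribution is planted in a hidden direction of a Gaussian.

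For quadratics, the background cannot be Gaussian, because of the fourth cumulant. Planting a parity in a product distribution fails too, since pairwise independent quadratic forms are mutually independent \cite{Cra43}. We use a spherical \emph{scale mixture} $\calN(0,V\cdot\Id)$ as the background, where $V$ is a weighted sum of squared Gaussians. This is a quadratic transformation. Its fourth cumulant is positive in all directions, which leaves room to hide something.

Starting from this background, we add a small quadratic network $\lambda Y$ and increase $\lambda$ at unit speed. At the same time, about $N$ independent pieces of the background acquire a drift and give up some variance. For the right choice of velocities, all moments of degree below $2N$ stay constant up to time $1/N$. In \cite{CLL22} the velocities are found by inverting a Jacobian. Here the flow has a closed form, and its invariance is a factorization of Dickson polynomials.

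At the end of the flow we exchange $Y$ for a second network. The two networks come from the periodic and antiperiodic versions of a cycle on $k$ hidden coordinates, and they differ only in statistics that involve all $k$ coordinates. The result is the background with a weak parity planted in it. The parity has strength $N^{-O(k)}$, which is inverse polynomial for $N=\mathrm{polylog}(d)$ and $k\approx\log d/\log\log d$. Independent copies then amplify it.

Matching moments is not enough by itself. The learner can estimate $V$ from the norm of a sample and use arbitrary functions of that estimate. We therefore compare the joint laws of the sample and $V$ in total variation.

\subsection{Related Work}

\paragraph{Upper bounds.} Polynomial generators were studied for structured instances in \cite{LD20} and for smoothed instances in \cite{CLLZ22}. The latter is the closest work on our problem. Its algorithm outputs a quadratic network that is close to the truth in parameter distance and in Wasserstein distance.

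\paragraph{Lower bounds.} We know of no earlier published computational lower bound for density estimation of bounded-degree polynomial transformations. Such bounds are known for ReLU generators \cite{CLLM22,CLL22} and for Gaussian mixtures \cite{DKS17,BRST21}. Our last step is the usual SQ argument for parities \cite{Kea98,BFJ94}. Sparse parities also underlie lower bounds for graphical models \cite{KM17,BKM19}. The way we turn bits into real numbers in Appendix~\ref{app:lpn} is in the spirit of the rejection kernels of \cite{BBH18}.

\paragraph{Moment matching along a flow.} The flow of \cite{CLL22} was inspired by one in \cite{DKZ20}. The two algebraic facts behind ours are classical. The factorization in Lemma~\ref{lem:dickson} can be found in \cite{LMT93}. The effect of the sign of a cycle on a determinant is familiar from periodic Jacobi matrices, and was used for a sample complexity lower bound in \cite{UBMR17}. What is new here is the use of that factorization to cancel one quadratic network with others.

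\section{Technical Preliminaries}

\paragraph{Notation.} Logarithms are natural, $\ii=\sqrt{-1}$, and $\gamma_v$ is the density of $\calN(0,v)$. The norm $\norm{\cdot}$ of a vector or tensor is Euclidean, and $W_1$ is the corresponding Wasserstein distance. We write $\widehat Y(t)=\E e^{\ii\iprod{t,Y}}$. The threshold for ``sufficiently large'' may depend on $\sigma$.

\begin{definition}
A distribution $H$ on $\R^d$ is \emph{close} to $P$ if $\dtv(H,P)\le0.99$ or $W_1(H,P)\le1/\log d$.
\end{definition}

\paragraph{Statistical queries.} We use the model of \cite{Kea98,FGR17}.

\begin{definition}
A $\STAT(\tau)$ oracle for $P$ answers each measurable query $\psi:\R^d\to[-1,1]$ with a number within $\tau$ of $\E_P\psi$. An SQ algorithm may be adaptive and randomized, and must succeed against every such oracle.
\end{definition}

\paragraph{Gaussian facts.} If $y\sim\calN(0,1)$ and $\operatorname{Re}G>0$, then
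\begin{equation}\label{eq:gauss}
\E\, e^{-(G-1)y^2/2}=G^{-1/2}.
\end{equation}

\begin{fact}[\cite{CW01}]\label{fact:cw}
There is an absolute constant $C$ such that every nonzero polynomial $p$ of degree at most $\ell$ in standard Gaussians satisfies $\Pr[\,|p|\le\epsilon(\E p^2)^{1/2}\,]\le C\ell\epsilon^{1/\ell}$ for all $\epsilon>0$.
\end{fact}

\section{Statistical Query Lower Bound}

Our main result is the following.

\begin{theorem}\label{thm:main}
There is a constant $c>0$ such that the following holds for all sufficiently large $d$. Let $q=d^{\,c\log d/\log\log d}$. Suppose that, for every isotropic quadratic network $F:\R^r\to\R^d$ with $r\le2\sqrt d$, an algorithm with a $\STAT(1/q)$ oracle for $P_F$ outputs a distribution close to $P_F$ with probability at least $1/10$. Then it makes more than $q$ queries in the worst case.
\end{theorem}

The proof uses a construction that we carry out in Section~\ref{sec:moment}. It says that a quadratic network can imitate a scale mixture with a planted parity. The output coordinates form a $k\times n$ array, and a secret $s\in[n]^k$ selects one entry from each row.

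\begin{theorem}\label{thm:moment}
Let $k$ be even and sufficiently large, let $N\ge k^3$, and let $n\ge1$. There exist
\begin{itemize}
\item independent random variables $V>0$ and $\xi\in\R^k$, a function $h:\R\times\R\times\R_{>0}\to[-\frac12,\frac12]$, and a number $\eta\in[N^{-2k},1]$, and
\item isotropic quadratic networks $F_s:\R^r\to\R^{k\times n}$ for $s\in[n]^k$, with $r=O(k^2Nn)$,
\end{itemize}
with the following properties. Let $\mu$ be the law of $(\sqrt V z,V)$ for an independent $z\sim\calN(0,\Id_{kn})$, and put
\[
f_s(x,v)=4\,\E_\xi\prod_{i=1}^k h(x_{i,s_i};\xi_i,v),\qquad \mu_s=(1+f_s)\,\mu .
\]
\begin{enumerate}
\item $\int h(x;a,v)\gamma_v(x)\,dx=0$ for all $a$ and $v$.
\item $\E V^j\le2$ for $0\le j\le k$. Moreover, $\E_{\mu_s}\prod_ix_{i,s_i}=\eta$ and $\E_\mu f_s^2\le8\eta^2$.
\item $P_{F_s}$ is within total variation distance $\zeta=e^{-N/(100k)}$ of the $x$-marginal of $\mu_s$.
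\end{enumerate}
One can sample $V$ and $\xi$, and evaluate $h$, with $\mathrm{poly}(N)$ operations.
\end{theorem}

Since $|f_s|\le1/2$, Part 1 shows that $\mu_s$ is a probability measure, and $\mu_s\le\frac32\mu$. We always apply the theorem with $n$ large, $k_0$ a large constant, and
\begin{equation}\label{eq:params}
N=\lceil\log^4n\rceil,\qquad k\text{ even},\qquad k_0\le k\le\frac{\log n}{\log\log n}.
\end{equation}
Then $N\ge k^4$, $N^k\le n^{4+o(1)}$, and $\zeta\le e^{-(\log^3n)/100}$.

The hard distribution consists of $M\le N^{8k}$ independent copies of $P_{F_s}$, padded to dimension $d$.

\begin{lemma}\label{lem:pad}
If $M\le N^{8k}$ and $d\ge n^{80}$, then there are isotropic quadratic networks $G_s:\R^r\to\R^d$ with $r\le2\sqrt d$ and $P_{G_s}=P_{F_s}^{\otimes M}\otimes\Lambda$. Here $\Lambda$ is efficiently samplable and does not depend on $s$.
\end{lemma}

\begin{proof}
The $M$ copies of $F_s$ use at most $n^{33+o(1)}=o(\sqrt d)$ seed and output coordinates. Fill the remaining outputs with distinct products $g_ag_b$, $a<b$, of $\lceil\sqrt{2d}\rceil+1$ new seed coordinates. These products are centered and orthonormal.
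\end{proof}

The next lemma shows that different secrets are uncorrelated.

\begin{lemma}\label{lem:orth}
If $s\ne s'$, then $\E_\mu f_sf_{s'}=0$ and $\E_{\mu_s}\prod_ix_{i,s'_i}=0$.
\end{lemma}

\begin{proof}
Choose $i$ with $s_i\ne s'_i$. Given $V$, the entries of $x$ are independent under $\mu$, and $f_s$ does not depend on $x_{i,s'_i}$. Integrating out that entry annihilates both $f_{s'}$ and $\prod_jx_{j,s'_j}$.
\end{proof}

We also need to know that a close hypothesis carries information about $s$. For $x\in\R^d$, let $x^1,\ldots,x^M$ be its $M$ arrays, and let $x^a_i\in\R^n$ be row $i$ of $x^a$. For a tensor $B\in(\R^n)^{\otimes k}$, define
\[
T_B(x)=\sum_{a=1}^M\iprod{B,\,x^a_1\otimes\cdots\otimes x^a_k}.
\]

\begin{lemma}\label{lem:stat}
If $H$ is close to $P_{G_s}$ and $\norm B=1$, then
\[
\Pr_{x\sim H}\bigl[\,|T_B(x)-M\eta B_s|\le2000\sqrt M\,\bigr]\ge1/200 .
\]
\end{lemma}

\begin{proof}
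Discard the padding, which increases neither distance. Let $x$ be drawn from the $x$-marginal of $\mu_s^{\otimes M}$. We have $M\zeta\le0.001$ and $1/\log d\le1/(2k)$. So under either notion of closeness, $x$ can be coupled with a sample $x+\Delta$ from $H$ in such a way that $\norm\Delta\le1/k$ with probability at least $0.009$.

By Lemma~\ref{lem:orth} and Theorem~\ref{thm:moment},
\begin{equation}\label{eq:meanvar}
\E T_B(x)=M\eta B_s,\qquad \operatorname{Var}T_B(x)\le\tfrac32M\,\E V^k\le3M .
\end{equation}
For $I\subseteq[k]$, let $B_I(x^a)$ be the contraction of $B$ with the rows $x^a_i$, $i\notin I$. In the same way, $\E\norm{B_I(x^a)}^2\le\frac32\E V^{k-|I|}\le3$. When $\norm\Delta\le1/k$, multilinearity and Cauchy--Schwarz give
\[
|T_B(x+\Delta)-T_B(x)|\le\sum_{I\ne\emptyset}\sum_a\norm{B_I(x^a)}\,\norm{\Delta^a}^{|I|}
\le\sum_{I\ne\emptyset}k^{-|I|}\Bigl(\sum_a\norm{B_I(x^a)}^2\Bigr)^{1/2}=:J(x).
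\]
Now $\E[\,|T_B(x)-M\eta B_s|+J(x)\,]\le(1+1/k)^k\sqrt{3M}\le5\sqrt M$. By Markov's inequality, the quantity in brackets exceeds $2000\sqrt M$ with probability at most $0.0025$. Finally, $0.009-0.0025\ge1/200$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $n=\lfloor d^{1/80}\rfloor$, take the largest $k$ allowed by \eqref{eq:params}, and let $M=\lceil\eta^{-2}\log n\rceil\le N^{8k}$. Consider the networks $G_s$ of Lemma~\ref{lem:pad}. Choose $c$ small enough that $q\le n^{k/4}$.

We first show that a distribution $H$ is close to $P_{G_s}$ for at most $200$ secrets. Suppose that there are $201$ of them. Let $B$ be the unit tensor supported on these secrets with entries proportional to $1,2,\ldots,201$. The numbers $M\eta B_s$ are at least $M\eta/3000$ apart. This exceeds $4000\sqrt M$ for large $n$, since $M\eta^2\ge\log n$. Lemma~\ref{lem:stat} then gives $201$ disjoint events, each of probability at least $1/200$ under $H$, which is impossible.

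Next we bound the number of secrets that one query can detect. Let $\Phi_s=\prod_{a=1}^M(1+f_s(x^a,v^a))-1$. By Lemma~\ref{lem:orth}, these functions are orthogonal in $L^2(\mu^{\otimes M}\otimes\Lambda)$. Their squared norms are at most $(1+8\eta^2)^M\le n^9$. For any query $\psi$, Bessel's inequality gives $\sum_s\iprod{\psi,\Phi_s}^2\le n^9$. Hence $|\iprod{\psi,\Phi_s}|\le1/(2q)$ for all but $4q^2n^9$ secrets. For each $s$ satisfying this inequality, Part 3 of Theorem~\ref{thm:moment} gives
\[
\bigl|\E_{P_{G_s}}\psi-\E_{\mu^{\otimes M}\otimes\Lambda}\,\psi\bigr|\le\frac1{2q}+2M\zeta\le\frac1q .
\]

Let the oracle give the \emph{null answer} $\E_{\mu^{\otimes M}\otimes\Lambda}\psi$ whenever that is allowed, and the true expectation otherwise. Fix the coins of an algorithm making at most $q$ queries, and let $H$ be its output when it receives only null answers. For all but $4q^3n^9$ secrets, this is its actual run. So it succeeds for at most $4n^{3k/4+9}+200=o(n^k)$ secrets. Averaging over the coins, there is a secret on which it succeeds with probability $o(1)$.
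\end{proof}

\begin{remark}
Isotropy forces $d=O(r^2)$. If one drops isotropy and appends zero coordinates, the lower bound holds with $d\ge r^C$ for any fixed $C$. This covers the dimensions in which the smoothed algorithm of \cite{CLLZ22} works.
\end{remark}

\section{Moment-Matching Construction}\label{sec:moment}

We now prove Theorem~\ref{thm:moment}. Throughout, $k$ is even and large, $N\ge k^3$, and $\delta=1/(2N)$. The vectors $y,y',y_j,z,z_j$ and the matrix $\Gamma$ below are independent, with independent standard Gaussian entries. We normalize the variance only at the end.

\subsection{Cycle Construction}

For $t\in\R^k$, let $Q^\pm(t)$ be the symmetric $k\times k$ matrix with entries
\[
Q^\pm(t)_{i,i+1}=t_i/2\quad(1\le i<k),\qquad Q^\pm(t)_{k,1}=\pm t_k/2,
\]
together with their transposes, and zeros elsewhere. Define random vectors $Y^\pm\in\R^k$ by $\iprod{t,Y^\pm}=2\delta\,y^\top Q^\pm(t)y'$. Let $\xi$ have the law of $Y^+$, whose coordinates are $\delta(y_iy'_{i+1}+y_{i+1}y'_i)$ with indices modulo $k$.

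\begin{lemma}\label{lem:cycle}
We have $\widehat{Y^+}(t)=\Psi(t)\,\widehat{Y^-}(t)$, where $\Psi(t)=1+4(\ii\delta)^k\,t_1\cdots t_k\,\widehat\xi(t)$.
\end{lemma}

\begin{proof}
Since $k$ is even, conjugation by $\operatorname{diag}((-1)^i)$ negates $Q^\pm(t)$, so its spectrum is symmetric about $0$. Integrate out $y'$ and apply \eqref{eq:gauss}. With $\alpha$ ranging over the eigenvalues,
\[
\widehat{Y^\pm}(t)=\prod_\alpha(1+4\delta^2\alpha^2)^{-1/2}=\det\bigl(\Id-2\ii\delta Q^\pm(t)\bigr)^{-1}.
\]
The permutations that contribute to this determinant are the two rotations of the cycle and the products of disjoint transpositions along its edges. The latter do not see the sign $\pm$. Each rotation contributes $\mp(\ii\delta)^kt_1\cdots t_k$. Hence $1/\widehat{Y^-}-1/\widehat{Y^+}=4(\ii\delta)^kt_1\cdots t_k$. Multiply by $\widehat{Y^+}\widehat{Y^-}$.
\end{proof}

So replacing $Y^-$ by $Y^+$ changes no marginal on fewer than $k$ coordinates. Either vector is easy to locate by itself, however, because the squares of neighboring coordinates are correlated. Our next task is to make $Y^-$ invisible.

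\subsection{Moment-Preserving Perturbation}\label{sec:flow}

This step does not use the cycle. Let $Q(t)=\sum_{a=1}^pt_aQ_a$, where the $Q_a$ are any symmetric $k\times k$ matrices with $\sum_aQ_a^2\preceq\Id$. Let $K=[Q_1\ \cdots\ Q_p]$. Then $K$ has operator norm at most $1$, and $K(t\otimes y)=Q(t)y$. In particular, the eigenvalues of $Q(t)$ lie in $[-\norm t,\norm t]$.

For $1\le j<N$, put $\theta_j=\pi j/N$, so that $\sin\theta_j\ge2/N$. The $j$-th piece of the background has a scalar weight $c_j$ and a matrix weight $S_j$. These evolve in the time $\lambda$ according to
\[
c_j'=\cos\theta_j,\qquad S_j'=-\lambda S_j^{-1}K^\top K,\qquad c_j(0)=0,\qquad S_j(0)=\sin\theta_j\cdot\Id_{pk}.
\]
On the interval $0\le\lambda\le1/N$, the solution is
\[
c_j(\lambda)=\lambda\cos\theta_j,\qquad S_j(\lambda)=\bigl(\sin^2\theta_j\cdot\Id-\lambda^2K^\top K\bigr)^{1/2}.
\]
Fix $\sigma_0\ge0$. Define the \emph{mask} $Z_\lambda\in\R^p$ and the scale $V$ by
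\begin{align}
\iprod{t,Z_\lambda}&=\sum_{j=1}^{N-1}\Bigl(c_j(\lambda)\,y_j^\top Q(t)y_j+\iprod{z_j,S_j(\lambda)(t\otimes y_j)}\Bigr)+\iprod{t,\Gamma y_0}+\sigma_0\iprod{t,z},\label{eq:mask}\\
V&=\sum_{j=1}^{N-1}\sin^2\theta_j\,\norm{y_j}^2+\norm{y_0}^2+\sigma_0^2.\label{eq:V}
\end{align}
Here $y_j\in\R^k$ and $z_j\in\R^{pk}$ for $j\ge1$, while $y_0\in\R^{2N}$ and $\Gamma\in\R^{p\times2N}$. The term $\Gamma y_0$ serves only to make characteristic functions decay. Finally, define $X_\lambda$ by
\[
\iprod{t,X_\lambda}=\lambda\,y^\top Q(t)y'+\iprod{t,Z_\lambda}.
\]
Apart from the noise $\sigma_0z$, every coordinate of $Z_\lambda$ and $X_\lambda$ is a quadratic form in Gaussians. Given $y_0,\ldots,y_{N-1}$, the mask is Gaussian, with
\begin{equation}\label{eq:condvar}
\operatorname{Var}\bigl(\iprod{t,Z_\lambda}\mid y_0,\ldots,y_{N-1}\bigr)=V\norm t^2-\lambda^2\sum_{j=1}^{N-1}\norm{Q(t)y_j}^2 .
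\end{equation}
In particular, given $V$, the initial point $X_0$ has law $\calN(0,V\cdot\Id)$.

For $t\in\R^p$ and $\omega\in\R$, write
\[
\varphi_\lambda(t,\omega)=\E\exp\bigl(\ii\iprod{t,X_\lambda}+\ii\omega V/2\bigr),\qquad R=\ii\omega-\norm t^2 .
\]
Thus $\varphi_0=\E e^{RV/2}$. To compute $\varphi_\lambda$ we use the Dickson polynomial
\[
D(w,R)=x_1^{2N}+x_2^{2N},\qquad\text{where }x_1+x_2=w\text{ and }x_1x_2=R/4 .
\]
Each root satisfies $|x|^2\le|w||x|+|R|/4$, so
\begin{equation}\label{eq:Dbound}
|D(w,R)|\le2\bigl(|w|+\tfrac12\sqrt{|R|}\bigr)^{2N}.
\end{equation}

\begin{lemma}\label{lem:dickson}
Let $G_j(w,R)=1-2w\cos\theta_j+w^2-R\sin^2\theta_j$. For all complex $w$ and $R$,
\[
(1-w^2)\prod_{j=1}^{N-1}G_j(w,R)=D(1,R)-D(w,R).
\]
\end{lemma}

A short proof is in Appendix~\ref{app:dickson}. The factor $1-w^2$ will come from the network being hidden, and the $G_j$ from the mask. Their product depends on $w$ only through terms of very high order.

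\begin{lemma}\label{lem:flow}
Let $0\le\lambda\le1/N$, and let $\alpha_1,\ldots,\alpha_k$ be the eigenvalues of $Q(t)$. Then
\begin{equation}\label{eq:phi}
\varphi_\lambda(t,\omega)^2=\frac{e^{\sigma_0^2R}}{(1-R)^{2N}}\prod_{\ell=1}^k\frac1{D(1,R)-D(\ii\lambda\alpha_\ell,R)},
\end{equation}
and each denominator in the product has modulus at least $1$. Consequently, the moments of $X_\lambda$ of degree less than $2N$ do not depend on $\lambda$.
\end{lemma}

\begin{proof}
Put $w_\ell=\ii\lambda\alpha_\ell$. By independence, $\varphi_\lambda$ is a product over the pieces of the network. After integrating out $z_j$, the factor of piece $j$ is
\[
\E\exp\Bigl(\ii\lambda\cos\theta_j\,y_j^\top Q(t)y_j+\tfrac12\lambda^2\norm{Q(t)y_j}^2+\tfrac12R\sin^2\theta_j\norm{y_j}^2\Bigr)=\prod_\ell G_j(w_\ell,R)^{-1/2}.
\]
Here we diagonalized $Q(t)$ and used \eqref{eq:gauss}, which applies because
\[
\operatorname{Re}G_j(w_\ell,R)=1-\lambda^2\alpha_\ell^2+\norm t^2\sin^2\theta_j\ge1 .
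\]
Similarly, $\lambda y^\top Q(t)y'$ contributes $\prod_\ell(1-w_\ell^2)^{-1/2}$, and $1-w_\ell^2\ge1$. The last two pieces contribute $(1-R)^{-N}$ and $e^{\sigma_0^2R/2}$. Lemma~\ref{lem:dickson} now gives \eqref{eq:phi} and the bound on the denominators.

It follows that
\begin{equation}\label{eq:ratio}
\Bigl(\frac{\varphi_\lambda}{\varphi_0}\Bigr)^2=\prod_{\ell=1}^k(1+e_\ell),\qquad\text{where }|e_\ell|\le|D(w_\ell,R)|+|D(0,R)| .
\end{equation}
For $\omega=0$, the bound \eqref{eq:Dbound} gives $e_\ell=O(\norm t^{2N})$. Therefore $\varphi_\lambda(t,0)-\varphi_0(t,0)=O(\norm t^{2N})$ as $t\to0$, which is the claim about moments.
\end{proof}

\subsection{Stability of the Joint Law}

The same formula controls the joint law with $V$ at all frequencies.

\begin{lemma}\label{lem:stable}
For $0\le\lambda\le1/N$ and all $(t,\omega)$,
\[
|\varphi_\lambda(t,\omega)-\varphi_0(t,\omega)|\le2e^{-N/70}(1+|R|^2)^{-N/4}.
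\]
\end{lemma}

\begin{proof}
First suppose that $|R|\le1/4$. Then $\norm t\le1/2$ and $|w_\ell|\le1/16$. By \eqref{eq:Dbound} and \eqref{eq:ratio}, $|e_\ell|\le4\cdot9^{-N}$. So $\rho=\varphi_\lambda/\varphi_0$ satisfies $|\rho^2-1|\le8k\cdot9^{-N}\le1/2$, and in particular $\operatorname{Re}\rho\ne0$. The region $|R|^2=\norm t^4+\omega^2\le1/16$ is connected, $\rho$ is continuous, and $\rho(0,0)=1$. Hence $\operatorname{Re}\rho>0$ on this region, and
\[
|\varphi_\lambda-\varphi_0|\le|\rho-1|\le|\rho^2-1|\le8k\cdot9^{-N}\le2(17/16)^{-N/2}.
\]

Now suppose that $|R|>1/4$. Since $\operatorname{Re}R\le0$, Lemma~\ref{lem:flow} bounds both $|\varphi_\lambda|$ and $|\varphi_0|$ by $|1-R|^{-N}\le(1+|R|^2)^{-N/2}$.

In both cases the difference is at most $2(17/16)^{-N/4}(1+|R|^2)^{-N/4}$, and $\frac14\log\frac{17}{16}>\frac1{70}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:moment}}

Let
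\[
v_0=2N+kN/2,\qquad \bar v=v_0/(1-\sigma^2),\qquad \sigma_0^2=\sigma^2\bar v .
\]
Since $\sum_j\sin^2\theta_j=N/2$, the variable in \eqref{eq:V} has $\E V=\bar v$. For large $k$ we have $2N\le\bar v\le N^2/4$. We need two routine estimates, whose proofs are in Appendix~\ref{app:deferred}.

\begin{lemma}\label{lem:V}
We have $\E V^j\le\frac32\bar v^{\,j}$ for all integers $j$ with $|j|\le k$.
\end{lemma}

Multiplication by $\Psi$ corresponds to differentiating once in each of the $k$ coordinates and translating by $\xi$. Accordingly, define
\begin{align*}
h_0(x;a,v)&=-\delta\,\frac{\gamma_v'(x-a)}{\gamma_v(x)}=\delta\,\frac{x-a}v\exp\Bigl(\frac{(x-a)a+a^2/2}v\Bigr),\\
h(x;a,v)&=h_0(x;a,v)\cdot\mathbf 1\bigl[v\ge N,\ |a|\le1,\ |x-a|\le v\bigr].
\end{align*}
For $x\in\R^k$, let $f_0(x,v)=4\E_\xi\prod_ih_0(x_i;\xi_i,v)$, and define $f$ from $h$ in the same way. Let $\nu$ be the law of $(\sqrt Vu,V)$ for an independent $u\sim\calN(0,\Id_k)$.

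\begin{lemma}\label{lem:trunc}
We have $|h|\le1/2$ and $\int h(x;a,v)\gamma_v(x)\,dx=0$. Moreover,
\[
\E_\nu|f-f_0|\le e^{-N/12},\qquad 2\delta^k\le\E_\nu[f\cdot x_1\cdots x_k]\le4\delta^k,\qquad \E_\nu f^2\le32\,\delta^{2k}\bar v^{-k}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:moment}]
For an array $t\in\R^{k\times n}$, write $t_s=(t_{1,s_1},\ldots,t_{k,s_k})$. Apply Section~\ref{sec:flow} with $p=kn$, $Q(t)=Q^-(t_s)$ and $\lambda=1/N=2\delta$. This is allowed because $\sum_aQ_a^2=\Id/2$. Regard $Y^\pm$ as arrays supported on the entries $(i,s_i)$. Then $X_\lambda=Y^-+Z_\lambda$. Our hard instance is
\[
X=Y^++Z_\lambda .
\]
By Lemma~\ref{lem:cycle}, the characteristic function of $(X,V/2)$ is $\Psi(t_s)\varphi_\lambda(t,\omega)$.

\emph{The network.} We have $\Psi(t_s)=1+O(\norm t^k)$. Together with Lemma~\ref{lem:flow}, this shows that $X$ has the same moments as $X_0$ below degree $k$. So $X$ has mean zero and covariance $\bar v\,\Id$. Hence $F_s=(X-\sigma_0z)/\sqrt{v_0}$ is an isotropic quadratic network, and $X/\sqrt{\bar v}$ has law $P_{F_s}$. By \eqref{eq:mask}, the seed length is $O(k^2Nn)$.

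\emph{Total variation.} For now, define $\mu_s$ using the unnormalized $V$ and $h$ above. By \eqref{eq:mask} and \eqref{eq:condvar}, given $(X_s,V)$ the other entries of $X$ are independent $\calN(0,V)$ variables. The same is true under $\mu_s$. So it suffices to compare the law of $(X_s,V)$ with $(1+f)\nu$. We use $(x,v/2)\in\R^{k+1}$ as coordinates, write $P$ for the law of $(X_s,V/2)$, and identify $t\in\R^k$ with an array supported on the entries $(i,s_i)$.

The Fourier transform of $-\gamma_v'(\cdot-a)$ at $t_i$ is $\ii t_ie^{\ii t_ia-vt_i^2/2}$. Therefore the finite signed measure $(1+f_0)\nu$ has Fourier transform $\Psi\varphi_0$, while $P$ has Fourier transform $\Psi\varphi_\lambda$. Also, $|\Psi|\le1+\norm t^k\le2(1+|R|^2)^{k/4}$. Since $(N-k)/4\ge k+1$, Lemma~\ref{lem:stable} gives
\[
\int|\Psi|\,|\varphi_\lambda-\varphi_0|\,dt\,d\omega\le4e^{-N/70}\int\frac{dt\,d\omega}{(1+\omega^2)\prod_i(1+t_i^4)}\le4\pi^{k+1}e^{-N/70}.
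\]
By Fourier inversion, $P-(1+f_0)\nu$ has a density bounded in absolute value by $4\cdot2^{-(k+1)}e^{-N/70}$.

Let $\Omega=[-L,L]^{k+1}$, where $L=e^{N/(150k)}$. The mean squared norm under $P$ is at most $k\bar v+\bar v^2\le N^4$, so $P(\Omega^c)\le N^4/L^2$. The total variation distance between two probability measures is the mass of the positive part of their difference. Hence
\begin{align*}
\dtv\bigl(P,(1+f)\nu\bigr)&\le P(\Omega^c)+\bigl|P-(1+f_0)\nu\bigr|(\Omega)+\E_\nu|f-f_0|\\
&\le N^4e^{-N/(75k)}+4L^{k+1}e^{-N/70}+e^{-N/12}\le e^{-N/(100k)}.
\end{align*}
The last step uses $L^{k+1}\le e^{N/120}$ and $N/k\ge N^{2/3}$, with $k$ large.

\emph{Normalization.} Divide $x$ by $\sqrt{\bar v}$ and $V$ by $\bar v$, and replace $h(x;a,v)$ by $h(\sqrt{\bar v}\,x;a,\bar vv)$. The bound just proved gives Part 3, and Lemma~\ref{lem:trunc} gives Part 1. Let $\eta=\bar v^{-k/2}\,\E_\nu[f\cdot x_1\cdots x_k]$. Then
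\[
1\ge\eta\ge2(\delta/\sqrt{\bar v})^k\ge N^{-2k},
\]
and Lemmas~\ref{lem:V} and~\ref{lem:trunc} give Part 2. The formulas for $V$, $\xi$ and $h$ are explicit, which gives the last claim.
\end{proof}

\appendix

\section{Deferred Proofs}\label{app:deferred}

\subsection{Proof of Lemma~\ref{lem:dickson}}\label{app:dickson}

Choose $a\ne0$ and $b$ with $a+b=1$ and $ab=R/4$. Let $x_1,x_2$ be as in the definition of $D(w,R)$, and put $q(z)=a-wz+bz^2$. Direct expansion gives
\[
q(1)q(-1)=1-w^2,\qquad q(e^{\ii\theta_j})\,q(e^{-\ii\theta_j})=G_j(w,R),\qquad a\,q(z)=(a-x_1z)(a-x_2z).
\]
So the left side of the lemma is
\[
\prod_{z^{2N}=1}q(z)=a^{-2N}(a^{2N}-x_1^{2N})(a^{2N}-x_2^{2N})=a^{2N}+b^{2N}-x_1^{2N}-x_2^{2N},
\]
where we used $x_1x_2=ab$. This equals $D(1,R)-D(w,R)$. \qed

\subsection{Proof of Lemma~\ref{lem:V}}

Write $V=\sigma_0^2+\sum_\ell a_\ell g_\ell^2$, with $a_\ell\in[0,1]$ and independent standard Gaussians $g_\ell$. Gaussian integration by parts gives
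\[
\E V^{j+1}=\bar v\,\E V^j+2j\,\E\Bigl[V^{j-1}\sum_\ell a_\ell^2g_\ell^2\Bigr].
\]
This is valid for all $j\ge-k$, because $V\ge\norm{y_0}^2\sim\chi^2_{2N}$ and $N>k+1$. Since $\sum_\ell a_\ell^2g_\ell^2\le V$, the ratio $\E V^{j+1}/\E V^j$ lies within $2k$ of $\bar v$ whenever $|j|\le k$. As $2k/\bar v\le k^{-2}$, we obtain $\E V^j\le(1-k^{-2})^{-k}\bar v^{\,j}\le\frac32\bar v^{\,j}$. \qed

\subsection{Proof of Lemma~\ref{lem:trunc}}

On its support, $|h|\le\delta e^{1+1/(2N)}\le1/2$. The function $h(x;a,v)\gamma_v(x)$ is odd in $x-a$, so its integral vanishes.

Under the substitution $x_i=\xi_i+\sqrt v\,u_i$, the measure $h_0(x_i;\xi_i,v)\gamma_v(x_i)\,dx_i$ becomes $\delta v^{-1/2}u_i\gamma_1(u_i)\,du_i$. The truncation has no effect outside the event
\[
\mathcal B=\{V<N\}\cup\{\max_i|\xi_i|>1\}\cup\{\max_i|u_i|>\sqrt N\}.
\]
A Chernoff bound gives $\Pr[\chi^2_{2N}<N]\le e^{N/2}2^{-N}\le e^{-N/6}$. Each $\xi_i/\delta$ has characteristic function $1/(1+t^2)$, so it is a standard Laplace variable, and $\Pr[|\xi_i|>1]=e^{-2N}$. Thus $\Pr[\mathcal B]\le4ke^{-N/6}$ for standard Gaussian $u$. By Cauchy--Schwarz and Lemma~\ref{lem:V},
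\[
\E_\nu|f-f_0|\le4\delta^k\,\E\Bigl[\mathbf 1_{\mathcal B}\,V^{-k/2}\prod_i|u_i|\Bigr]\le4\delta^k\bigl(\E V^{-k}\cdot\Pr[\mathcal B]\bigr)^{1/2}\le e^{-N/12}.
\]

The same substitution, together with oddness, gives
\[
\E_\nu[f\cdot x_1\cdots x_k]=4\delta^k\,\E\Bigl[\mathbf 1\bigl[V\ge N,\ \max_i|\xi_i|\le1,\ \max_i|u_i|\le\sqrt V\bigr]\prod_iu_i^2\Bigr].
\]
The last expectation is at most $1$ and at least $1-(3^k\Pr[\mathcal B])^{1/2}\ge1/2$.

Finally, $\gamma_v(x-a)^2/\gamma_v(x)=e^{a^2/v}\gamma_v(x-2a)$. So for $v\ge N$ and $|a|\le1$,
\[
\int h(x;a,v)^2\gamma_v(x)\,dx\le\frac{\delta^2(v+a^2)}{v^2}\,e^{a^2/v}\le\frac{\delta^2}v\,e^{2/N},
\]
and otherwise $h=0$. By Jensen's inequality and Lemma~\ref{lem:V},
\[
\E_\nu f^2\le16\,\delta^{2k}e^{2k/N}\,\E V^{-k}\le32\,\delta^{2k}\bar v^{-k}.
\]
This completes the proof. \qed

\section{Hardness From Sparse Parities}\label{app:lpn}

\begin{definition}[Sparse parity with noise]
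We receive independent pairs $(b,\ell)$, with $b$ uniform in $\{\pm1\}^n$. In the \emph{null} case, $\ell$ is an independent uniform sign. In the \emph{planted} case, $\ell$ is $\prod_{j\in S}b_j$ flipped independently with probability $1/4$, for a fixed unknown set $S$ of size $k$. The task is to tell the cases apart with probability at least $2/3$.
\end{definition}

For $k$ as in \eqref{eq:params}, the known algorithms take time $n^{\Omega(k)}$; see \cite{Val15}. Below, arithmetic on real numbers, elementary functions and Gaussian draws have unit cost.

\begin{theorem}\label{thm:lpn}
Let $\mathcal A$ be an algorithm that runs in time $\mathcal T(d)$ on samples from $P_F$. Suppose that one of the following guarantees holds, with probability at least $2/3$, for every isotropic quadratic network $F:\R^r\to\R^d$ with $r\le2\sqrt d$.
\begin{enumerate}
\item[(a)] $\mathcal A$ outputs $d$ polynomials of degree at most two, in any number of standard Gaussians, whose joint law $H$ is close to $P_F$.
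\item[(b)] $\mathcal A$ outputs a circuit that evaluates a probability density $H$ with $\dtv(H,P_F)\le1/10$.
\end{enumerate}
Then for every $k$ as in \eqref{eq:params}, sparse parity with noise can be solved in time $\mathrm{poly}(n,\mathcal T(n^{80}))$, where the polynomial does not depend on $k$.
\end{theorem}

\begin{proof}
Let $d=n^{80}$ and $M=N^{8k}$, and let $G_s$ be as in Lemma~\ref{lem:pad}. We may assume that $\mathcal T(d)\le n^k$, since otherwise exhaustive search suffices. We describe one trial. The reduction runs $n$ independent trials, halting $\mathcal A$ after $\mathcal T(d)$ steps in each, and answers ``planted'' if any trial accepts.

\emph{Producing samples.} Give each $j\in[n]$ a uniformly random color in $[k]$. In the planted case, with probability $k!/k^k\ge e^{-k}$, the set $S$ has exactly one element $s_i$ of each color $i$. Call such a trial \emph{good}.

Convert a pair $(b,\ell)$ into an array $\beta\in\{\pm1\}^{k\times n}$ as follows. Let $\beta_{ij}=b_j$ if $j$ has color $i$, and let $\beta_{ij}$ be a fresh uniform sign otherwise. Then multiply the first row by $\ell$. In the null case $\beta$ is uniform. In a good trial, its density relative to the uniform distribution is $1+\frac12\prod_i\beta_{i,s_i}$.

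Next draw fresh $V$ and $\xi$ as in Theorem~\ref{thm:moment}, and draw the entries $x_{ij}$ independently from the densities
\[
\gamma_V(x)\bigl(1+8^{1/k}\beta_{ij}\,h(x;\xi_i,V)\bigr).
\]
These are probability densities, since $h$ has mean zero and $8^{1/k}|h|\le1$. They can be sampled by rejection, with acceptance probability $1/2$. Averaging over $\beta$ and $\xi$ shows that $(x,V)$ has law $\mu$ in the null case and $\mu_s$ in a good trial.

Concatenate $M$ such arrays and append a sample from $\Lambda$ to get one point of $\R^d$. In a good trial, $\mathcal T(d)+n$ such points are jointly within total variation distance $(\mathcal T(d)+n)M\zeta=o(1)$ of independent samples from $P_{G_s}$. So $\mathcal A$ meets its guarantee with probability at least $2/3-o(1)$.

\emph{Case (a).} Suppose that the trial is good and $H$ is close to $P_{G_s}$. Define the tensor $\Theta$ by $\iprod{B,\Theta}=\E_HT_B/M$. For a unit tensor $B$, the variable $T_B-M\eta B_s$ is a Gaussian polynomial of degree at most $2k$ under $H$. By Lemma~\ref{lem:stat} and Fact~\ref{fact:cw}, its $L^2$ norm is at most
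\[
(400Ck)^{2k}\cdot2000\sqrt M\le N^k\sqrt M .
\]
This holds for every unit $B$, so
\[
\norm{\Theta-\eta\,e_{s_1}\otimes\cdots\otimes e_{s_k}}\le N^k/\sqrt M\le\eta N^{-k}.
\]
For each $i$, contract $\Theta$ with independent uniform sign vectors in all modes except the $i$-th. The result is $\pm\eta e_{s_i}$ plus an error of mean squared norm at most $\eta^2N^{-2k}$. Hence, with probability $1-o(1)$, the entry of largest magnitude is in position $s_i$ for every $i$.

These contractions can be computed without writing down $\Theta$. Each entry is an average of $M$ expectations of products of $k$ known polynomials of degree at most two. Wick's formula expands such an expectation into $k^{O(k)}=n^{O(1)}$ terms. Each term is a contraction along disjoint paths and cycles, so it can be evaluated by matrix multiplication. The trial accepts if the resulting candidate parity has empirical correlation at least $1/4$ with the labels of $n$ fresh pairs.

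\emph{Case (b).} Let $\iota$ be the map that negates the first row of each of the $M$ arrays. The trial accepts if $H(x)>H(\iota x)$ for at least a $0.6$ fraction of $n$ fresh points. In the null case the law of $x$ is invariant under $\iota$, so this inequality has probability at most $1/2$, whatever circuit was output.

Suppose instead that the trial is good and $\dtv(H,P)\le1/10$, where $P=P_{G_s}$. Let $A=\{T_B>0\}$ for $B=e_{s_1}\otimes\cdots\otimes e_{s_k}$. By \eqref{eq:meanvar} and Chebyshev's inequality, $P(A)=1-o(1)$. The set $\iota A$ is disjoint from $A$. For $U=\{x:H(x)\le H(\iota x)\}$ we have
\[
H(U\cap A)\le H(\iota A)\le0.1+o(1),\qquad\text{and hence}\qquad P(U)\le0.2+o(1).
\]
So the trial accepts with probability $1-o(1)$.

In both cases, a trial accepts with probability $e^{-\Omega(n)}$ in the null case, and with probability at least $e^{-k}/2=n^{-o(1)}$ in the planted case. Thus $n$ trials give the right answer with probability $1-o(1)$.
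\end{proof}

\end{document}
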